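# Beating One Half for the MAX-CUT Problem in Randomized Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a graph with $n$ vertices, $m$ edges and non-negative edge weights, the greedy algorithm of Sahni and Gonzalez finds a $1/2$-approximate maximum cut in $O(n+m)$ time. To our knowledge, every known algorithm with a larger constant ratio has a superlinear time bound. We give a randomized algorithm that runs in $O(n+m)$ time on a unit-cost RAM and has expected approximation ratio $1/2+c$ for an absolute constant $c>0$. More precisely, for every fixed $\varepsilon>0$, if some cut contains a $1-\varepsilon$ fraction of the total weight, we find in linear time a cut containing an expected $1-C\sqrt\varepsilon$ fraction, where $C$ is absolute. Under the Unique Games Conjecture, the order $\sqrt\varepsilon$ is optimal even for polynomial time. The result is theoretical: $c$ is tiny, and the constant in the running time is enormous and depends on $\varepsilon$.

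## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and weights $w_e\ge0$. The MAX-CUT problem asks for a partition of $V$ into two sets that maximizes the weight of the edges between them. We write $W^*$ for this maximum and $W$ for the total edge weight. The problem is NP-hard and arises in statistical physics and circuit design [3].

Kahruman, Kolotoglu, Butenko and Hicks [12] studied greedy construction heuristics for MAX-CUT. They were motivated by the gap between the linear-time algorithm of Sahni and Gonzalez [19], which has ratio $1/2$, and the more accurate but more expensive methods based on semidefinite programming. None of their heuristics is known to have a ratio above $1/2$. As they observe, comparing a cut with $W$ alone cannot prove such a ratio. Their study raises a basic question: can $1/2$ be improved by a constant within the running time of Sahni and Gonzalez?

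We show that it can, with randomization. For each fixed $\varepsilon>0$, we give an $O(n+m)$-time algorithm with the guarantee
$$W^*\ge(1-\varepsilon)W\quad\Longrightarrow\quad \mathbb E[\text{weight of the cut found}]\ge(1-C\sqrt\varepsilon)\,W .$$
Returning the better of this cut and the greedy cut gives a constant expected ratio above $1/2$ on every instance.

We use a RAM in which real arithmetic, array access, and drawing a uniform or Gaussian random number each take one step. Only numbers of polynomial size are rounded, and we never pack several numbers into a word.

Section 2 reviews earlier algorithms and outlines our approach. Section 3 turns an object called a plan into a partial cut, in time proportional to its size. Section 4 constructs plans, Section 5 proves the main theorem, and Section 6 concludes.

## 2 Fast algorithms and their approximation ratios

The Sahni–Gonzalez algorithm dates from 1976. Later linear-time algorithms improve its guarantee by terms that vanish as the graph grows. Cho et al. [6] and Kajitani et al. [13] obtain $1/2+\Theta(1/n)$, and Bollobás and Scott [4] cut $m/2+\Omega(\sqrt m)$ edges of an unweighted graph. Costello et al. [7] proved that processing the vertices in random order does not raise the greedy ratio by a constant. Wang et al. [23] analyze further variants of the heuristics in [12], again with guarantee $1/2$.

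Goemans and Williamson [9] achieve ratio $0.878$, and cut a $1-O(\sqrt\varepsilon)$ fraction of the weight when $W^*\ge(1-\varepsilon)W$. Both guarantees are optimal under the Unique Games Conjecture [15, 17]. Trevisan's spectral algorithm [22] has ratio $0.614$ by the analysis of Soto [20]. Kale and Seshadhri [14] beat $1/2$ with random walks in $\tilde O(m+n^b)$ time for any $b>1.5$.

The fastest known method is the semidefinite solver of Arora and Kale [1], extended to all graphs in [22]. After edge sampling, it approaches the ratio $0.878$ in $O(m+n\log^{O(1)}n)$ time. This is already linear on sufficiently dense graphs. Our result gives linear time at every density.

These methods rely on about $\log n$ matrix-vector multiplications, so a linear-time algorithm must perform almost all of them without reading most of the graph. We represent the iterates by sparse samples, which become denser toward the last iteration. The costs then form a convergent series.

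Such samples are accurate only if random walks spread out quickly, so we discard walks that fail a collision test. If few walks are discarded, a nearly linear-time computation on a small sample supplies a good starting vector. If many are discarded, we apply the same sampling procedure without signs and split off a set of polylogarithmic size with a small boundary. In both cases the expected work is proportional to the expected number of vertices removed.

Several ingredients come from earlier work:

- Signed walks, and the alternative between spreading and a small boundary, are from [14].
- Threshold rounding and the accounting for repeated removals are from [22], where the latter is credited to Charikar.
- Collision tests go back to Goldreich and Ron [10]. Lemma 1 adapts the bidirectional estimator of Banerjee and Lofgren [2].
- Truncating walk vectors and charging work to the output follow Spielman and Teng [21]. Our error measure is a form of the Lovász–Simonovits potential [16].
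- A different subsampled power iteration, for planted random instances, appears in [8].

## 3 The thinning algorithm

Until the proof of Theorem 1, we work with a *signed graph* $H$. It has $N$ vertices, maximum degree at most an absolute constant $\Delta\ge2$, and a sign $\xi_e=\pm1$ on each edge. Parallel edges are allowed. An assignment $x\in\{\pm1\}^N$ *violates* $e=uv$ if $x_u\ne\xi_ex_v$. Let $\varphi(H)$ be the least possible number of violated edges. For a set $S$ with an assignment on it, the *defect* is the number of edges that leave $S$ or are violated inside $S$.

Fix $0<\varepsilon\le1/2$ and put
$$\kappa=\tfrac1{200},\qquad \nu=10^{-5},\qquad \beta=\nu/25,\qquad L_i=L_0^{2^{i/2}},\qquad t_i=2^{\lceil i/2\rceil}\lceil1/\varepsilon\rceil .$$
Here $L_0$ is a sufficiently large absolute constant. Thus $L_i=L_{i-1}^{\sqrt2}$, and $r_i=t_i/t_{i-1}$ equals $2$ for odd $i$ and $1$ for even $i$. Let $J$ be the least positive even integer with $L_J\ge(\log N)^{10/\beta}$. We assume that $N$ is large in terms of $\varepsilon$, so $L_J\le(\log N)^{20/\beta}$.

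The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\varepsilon$; for example, $t_i=O(\log L_i)$. "With high probability" means with probability $1-o(1)$. Sparse data are kept in reusable arrays, with lists of the entries touched.

**Walks and filters.** A step of the walk follows each incident edge with probability $1/(2\Delta)$ and otherwise stays in place. The sign of a path is the product of its edge signs. Let $P$ be the transition matrix and $M$ its signed version. Both are symmetric with eigenvalues in $[0,1]$, and
$$y^Ty-y^TMy=\frac1{2\Delta}\sum_{e=uv}(y_u-\xi_ey_v)^2. \tag{1}$$
For symmetric $A$, the ratios $\|A^{s+1}u\|_2/\|A^su\|_2$ are nondecreasing by Cauchy–Schwarz. Hence
$$y=A^ru\ne0\quad\Longrightarrow\quad \|Ay\|_2/\|y\|_2\ge(\|y\|_2/\|u\|_2)^{1/r}. \tag{2}$$

A *filter* of length $\ell$ is a test that accepts or rejects a path of $\ell$ steps, using further walks as its only randomness. Its *cost* is its running time. Its matrix $K$ is defined by
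$$K(v,u)=\mathbb E\big[\text{sign}\cdot 1\{\text{the walk from }u\text{ is accepted and ends at }v\}\big].$$
Omitting the sign gives $\bar K$. Since $|K|\le\bar K\le P^\ell$ entrywise, $K$ increases no $\ell_p$ norm. Concatenating filters multiplies their matrices.

We measure errors by $\Phi_\lambda(f)=\sum_v(|f(v)|-\lambda)_+$. The triangle inequality and convexity give
$$\Phi_{\lambda+\lambda'}(f+f')\le\Phi_\lambda(f)+\Phi_{\lambda'}(f'),\qquad \Phi_\lambda(Kf)\le\Phi_\lambda(f). \tag{3}$$
We also write $T_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, applied to vectors coordinatewise.

A *token list* is a vector $z=w\sum_{j=1}^b s_j\mathbf 1_{v_j}$, stored as $b$ tokens with signs $s_j=\pm1$ and common weight $w$. Its *mass* is $\mu(z)=bw$. The following lemma applies a filter to a token list, cancels opposite contributions, and drops small entries.

**Lemma 1.** *Let $z$ have $b$ tokens and mass $\mu$, and let $K$ have length $\ell$ and cost $\Gamma$. Let $L,w'\ge1$ and $0<\delta,\lambda<1$, and put $b'=\lceil\mu/w'\rceil$. In time*
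$$O\big((\ell+1)^C\,[\,b+\mu/L+b'\delta^{-2}(L/\lambda+\Gamma)\,]\big)$$
*one can generate a sum $z'$ of $b'$ independent terms, each zero or a token of weight $\mu/b'$, such that*
$$\|\mathbb Ez'-T_\lambda(Kz)\|_1\le3\delta\mu,\qquad \mathbb E\mu(z')\le\Phi_\lambda(Kz)+3\delta\mu .$$

*Proof.* Let $a_0=w\sum_j\mathbf 1_{v_j}$. For $s<\ell$, let $d_s$ keep the entries of $a_s$ that are at most $L$, and put $a_{s+1}=P(a_s-d_s)$. Put $d_\ell=a_\ell$. Each $a_s-d_s$ has at most $\mu/L$ nonzero entries, so all these vectors can be computed within the time bound.

Say that a path from a token *stops* at the first time $s$ at which its current vertex $x$ has $d_s(x)>0$. Give each path weight $w$ times its probability. The prefixes that stop at $(s,x)$ then have total weight $d_s(x)$. We can draw one of them in proportion to its weight, together with its token, by going backward through the stored vectors.

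Fix $v$, and put $F=(P^\ell a_0)(v)$ and $f=(Kz)(v)$. For a walk $Z_0=v,Z_1,\dots,Z_\ell$, reversibility gives
$$F=\mathbb E\sum_{s=0}^\ell d_s(Z_{\ell-s}),\qquad f=\mathbb E\sum_{s=0}^\ell d_s(Z_{\ell-s})\chi_s . \tag{4}$$
Here $\chi_s$ is the conditional mean, given $Z$, of the following trial. Draw a prefix stopping at $(s,Z_{\ell-s})$, continue it to $v$ along the reversed walk, and apply the filter. Return zero on rejection, and otherwise the product of the token and path signs.

In both sums in (4), the term $s=\ell$ is deterministic. The rest has absolute value at most $\ell L$ and expected absolute value at most $F$. Both variances are therefore at most $\ell LF$.

Run $\lceil(\ell+1)L/(\delta^2\lambda)\rceil$ walks from $v$, and let $\hat F$ be the average of the first sum. Next draw $\lceil\delta^{-2}\rceil$ pairs (walk, $s$) with probabilities proportional to $d_s(Z_{\ell-s})$, and perform their trials. Let $\hat f$ be $\hat F$ times the average result, with $\hat f=0$ if $\hat F=0$. Then $|\hat f|\le\hat F$ and
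$$\mathbb E|\hat F-F|\le\delta\max(F,\lambda),\qquad \mathbb E|\hat f-f|\le2\delta\max(F,\lambda).$$
Put $\psi=T_\lambda(f)/\max(F,\lambda)$, and define $\hat\psi\in[-1,1]$ in the same way from $\hat f,\hat F$. We have $F\psi=T_\lambda(f)$ and
$$\mathbb E|\hat\psi-\psi|\le\frac{\mathbb E|\hat f-f|+\mathbb E|\hat F-F|}{\max(F,\lambda)}\le3\delta .$$

To generate one term of $z'$, walk $\ell$ steps from a uniformly random token. This reaches $v$ with probability $F/\mu$. Compute $\hat\psi$ there, and with probability $|\hat\psi|$ output a token at $v$ with the sign of $\hat\psi$. Summing over $v$ proves both inequalities. □

A *plan of depth* $I$, where $1\le I\le J$, consists of a nonempty token list $z$ and filters $K_I,\dots,K_0$ such that:

- the tokens lie at distinct vertices and have weight $L_I/L_1\le w\le L_I^{1002}$;
- $K_i$ has length at most $8t_i$ and cost $O(L_i^{1.01})$;
- for $1\le i<I$, all entries of $\bar K_i$ are at most $L_i^{-2}$;
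- $K_0=M^\ell$ with $\ell\ge t_0$.

Write $f_i=K_iK_{i+1}\cdots K_Iz$, and define
$$g(x)=\min\{(|x|-1)_+,1\},\qquad h(x)=\min\{|x|^3,|x|^{1+\nu/2}\}.$$
The *size* of the plan is $k=\sum_vg(f_0(v))$. For $\alpha\in\{1,2\}$, the plan is *$\alpha$-good* if
$$\mu(z)\le\alpha L_I^\kappa k,\qquad \sum_vh(f_i(v))\le\alpha L_i^\kappa k\quad(1\le i\le I). \tag{5}$$
Informally, $f_0$ has about $k$ large entries, and the earlier vectors do not have much more significant mass. Algorithm 1 executes a plan. Its absolute constants $B$ and $C_1$ are fixed in the proof of Lemma 2.

---

**Algorithm 1: Thinning and rounding**

**Input:** A plan. **Output:** A possibly empty set $S$ with an assignment.

1. Put $z_I=z$.
2. For $i=I,\dots,2$, obtain $z_{i-1}$ from $z_i$ and $K_i$ by Lemma 1, with $L=L_i$, $w'=L_{i-1}^{9/5}$, $\delta=\delta_i=L_i^{-1/20}$ and $\lambda=\lambda_i=L_i^{-1/200}$.
3. Compute $K_1z_1$, clip its entries to $[-B,B]$ to obtain $u$, and compute $y=K_0u$.
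4. Draw $\theta$ uniformly from $[0,B^2]$. Put $S=\{v:y_v^2>\theta\}$, with the assignment $\operatorname{sign}(y)$.
5. Return $S$ if its defect is at most $C_1\sqrt\varepsilon|S|$. Otherwise return $\emptyset$.

---

**Lemma 2.** *On a 2-good plan of size $k$, Algorithm 1 takes expected time $O(k+L_I^2)$, and $\mathbb E|S|\ge ck$. On every plan, it takes time $O(\mu(z)+L_I^2)$, and $|S|=O(\mu(z))$.*

*Proof.* Put $\Lambda_i=2\sum_{i<j\le I}\lambda_j$, so that $\Lambda_i\le\lambda_i/2$. Define
$$e_i=K_iz_i-f_i,\qquad \eta_i=\mathbb E\Phi_{\Lambda_i}(e_i),\qquad \mu_i=\mathbb E\mu(z_i).$$
We prove by downward induction that
$$\mu_i\le L_i^{1/40}k,\qquad \eta_i\le L_i^{-1/40}k. \tag{6}$$
This holds for $i=I$, since $e_I=0$.

For the inductive step, write $F=K_iz_i$ and $\bar z=\mathbb E[z_{i-1}\mid z_i]$. Then
$$e_{i-1}=K_{i-1}\big[(z_{i-1}-\bar z)+(\bar z-T_{\lambda_i}F)+(T_{\lambda_i}F-F)+e_i\big].$$
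Each column of $K_{i-1}$ has squared norm at most $L_{i-1}^{-2}$. By independence of the new tokens,
$$\mathbb E\|K_{i-1}(z_{i-1}-\bar z)\|_2^2\le L_{i-1}^{-1/5}\mu_i\le\lambda_i\delta_i\mu_i .$$
Since $(|x|-\lambda)_+\le x^2/\lambda$, the first term has expected $\Phi_{\lambda_i}$ at most $\delta_i\mu_i$. The second has expected $\ell_1$ norm at most $3\delta_i\mu_i$. The third has $\ell_\infty$ norm at most $\lambda_i$. By (3),
$$\eta_{i-1}\le\eta_i+4\delta_i\mu_i\le5L_i^{-1/40}k\le L_{i-1}^{-1/40}k .$$
Also $\Phi_{\lambda_i/2}(f_i)\le4\lambda_i^{-2}\sum_vh(f_i(v))\le8L_i^{0.015}k$. Therefore
$$\mu_{i-1}\le\Phi_{\lambda_i/2}(f_i)+\eta_i+3\delta_i\mu_i\le9L_i^{0.015}k\le L_{i-1}^{1/40}k,$$
because $0.015\sqrt2<1/40$. This proves (6).

If $z_i$ has $b_i$ tokens, iteration $i$ takes time
$$O\big(t_i^C\,[\,b_i+\mu(z_i)L_i^{-0.16}+L_i^{1.11}\,]\big).$$
Here $b_I\le\mu(z)L_1/L_I$, and $b_i\le\mu(z_{i+1})L_i^{-9/5}+1$ for $i<I$. Steps 3–5 take time $O(b_1+1)$: the filters $K_1,K_0$ have constant cost, so a column of either matrix can be computed by enumeration in constant time. Summing and using (6) gives expected time $O(k+L_I^2)$. The claims for arbitrary plans follow because the mass never increases.

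It remains to analyze the rounding. By (6) and Markov's inequality, with probability at least $0.8$,
$$\|K_1z_1\|_1\le10L_1^{1/40}k,\qquad \Phi_{1/4}(e_1)\le k/16 .$$
Assume these bounds. Choose $B\ge2$ with $2L_1^\kappa(B-1)^{-\nu/2}\le1/16$. Then (5) gives $\Phi_{B-1}(f_1)\le k/16$, so clipping removes $\ell_1$ mass at most $k/8$. Hence $\Phi_{1/4}(y-f_0)\le3k/16$.

At least $k$ vertices have $|f_0(v)|>1$, and at most $3k/4$ of them can have $|y_v|<1/2$. Thus $\|y\|_2^2\ge k/16$, while $\|u\|_2^2\le Ck$. By (2) and $\ell\ge1/\varepsilon$, we get $\|My\|_2\ge c^\varepsilon\|y\|_2$. Since $y^TMy\ge\|My\|_2^2$, equation (1) yields
$$\sum_{e=vv'}(y_v-\xi_ey_{v'})^2\le C\varepsilon\|y\|_2^2 .$$

As $\|y\|_\infty\le B$, the set in step 4 has expected size $\|y\|_2^2/B^2$. An edge $e=vv'$ contributes to its defect with probability at most $|y_v-\xi_ey_{v'}|(|y_v|+|y_{v'}|)/B^2$. By Cauchy–Schwarz, the expected defect is at most $\frac12C_1\sqrt\varepsilon\,\mathbb E|S|$ for a suitable $C_1$. The size returned in step 5 is at least $|S|-\text{defect}/(C_1\sqrt\varepsilon)$. This has expectation at least $k/(32B^2)$. □

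Goodness follows from ordinary norm inequalities after rescaling.

**Lemma 3.** *Let $z$ be a nonempty token list, let $K_I,\dots,K_0$ be filters, and let $p\in\{1+\nu,2\}$. Suppose that $\|f_0\|_\infty\le2$ and*
$$\mu(z)\le L_I^{\kappa/2}\|f_0\|_p^p,\qquad \|f_i\|_p^p\le L_i^{\kappa/2}\|f_0\|_p^p\quad(1\le i\le I).$$
*Then $\gamma z$ satisfies (5) with $\alpha=1$ for some power of two $\gamma$ with $1\le\gamma\le L_I^{1000}$ and $\gamma\|f_0\|_\infty>1$.*

*Proof.* Since $1+\nu/2<p\le2$, summing over $\gamma\in2^{\mathbb Z}$ gives
$$\sum_\gamma\gamma^{-p}h(\gamma x)\le C|x|^p,\qquad \sum_\gamma\gamma^{-p}g(\gamma x)\ge|x|^p/16,$$
where $C$ depends only on $\nu$. Put $k(\gamma)=\sum_vg(\gamma f_0(v))$ and
$$R(\gamma)=L_I^{-\kappa}\mu(z)h(\gamma)+\sum_{i=1}^IL_i^{-\kappa}\sum_vh(\gamma f_i(v)).$$
For large $L_0$,
$$\sum_\gamma\gamma^{-p}R(\gamma)\le2C\|f_0\|_p^p\sum_{i\ge1}L_i^{-\kappa/2}<\sum_\gamma\gamma^{-p}k(\gamma).$$
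So $R(\gamma)<k(\gamma)$ for some $\gamma$. Since $k(\gamma)>0$, we have $\gamma\|f_0\|_\infty>1$, and thus $\gamma\ge1$. Then $h(\gamma)\ge\gamma$, and (5) follows. Finally,
$$\gamma^{1+\nu/2}\mu(z)\le L_I^\kappa k(\gamma)\le L_I^\kappa\gamma\mu(z),$$
which gives $\gamma\le L_I^{2\kappa/\nu}=L_I^{1000}$. □

**Lemma 4.** *There is an $O(\log^CN)$-time test that accepts every 1-good plan and rejects every plan that is not 2-good, with error probability at most $N^{-3}$.*

*Proof.* Write $g(x)$ or $h(x)$ as $x\chi(x)$. On $[-w,w]$, which contains all entries of the $f_i$, the function $\chi$ is 2-Lipschitz and bounded by $w$.

Walk from a random token through $K_I,\dots,K_i$. Let $X$ be the endpoint. Let $s$ be the product of the token and path signs, or zero on rejection. Then
$$\sum_vf_i(v)\chi(f_i(v))=\mu(z)\,\mathbb E[s\,\chi(f_i(X))].$$
To estimate $f_i(X)$, walk from $X$, apply the filters to the reversed path, and on acceptance multiply its sign by the value of $z$ at the other end. This estimator is unbiased and bounded by $w$.

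By Hoeffding's inequality, $L_I^C\log^2N$ samples estimate $k$ and all sums in (5) within $\mu(z)/L_I$. Accept if the estimates satisfy (5) with $\alpha=3/2$. If the plan is 1-good or is accepted, then $k\ge\mu(z)/(2L_I^\kappa)$, so all errors are at most $k/100$. Both assertions follow. □

## 4 Construction of plans

We first define filters whose matrices have small entries. The filter of level $0$ accepts every path of length $t_0$. For $i\ge1$, consider a path of length $t_i$ from $u$ to $v$ with midpoint $x$. It *passes level* $i$ if it passes three tests, all run with fresh randomness.

1. Each of its $r_i$ consecutive blocks passes level $i-1$.
2. Form two lists of $\lceil L_i\rceil$ vertices, both beginning with $x$. Fill the remaining places with endpoints of independent walks of length $t_i/2$, from $u$ for the first list and from $v$ for the second. The two first entries must be the only equal pair between the lists.
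3. Call a path *crowded* if it passes test 1 and fails test 2. Run $\lceil L_i^\nu\rceil$ walks of length $t_i$ from each of $u$ and $v$. None may be crowded.

Let $Q_i$ be the matrix of this filter, and let $R_i$ be the matrix of the filter that accepts the crowded paths. Let $\sigma_i(u)$ be the probability that a walk from $u$ is crowded, and let $\bar\sigma_i$ be its average over $u$. Let $D_i$ be the diagonal matrix with entries $(1-\sigma_i(u))^{\lceil L_i^\nu\rceil}$; it is the matrix of a filter of length zero. All these matrices are symmetric, and
$$Q_0=M^{t_0},\qquad Q_i=D_i(Q_{i-1}^{r_i}-R_i)D_i,\qquad \bar Q_i\le\bar Q_{i-1}^{\,r_i}. \tag{7}$$

**Lemma 5.** *For $i\ge1$, the filters $Q_i$ and $D_i$ have cost $O(L_i^{1.01})$. The entries of $\bar Q_i$ are at most $L_i^{-2}$, and $\|D_iR_iD_i\|_{2\to2}\le L_i^{-\nu}$.*

*Proof.* The costs satisfy $\Gamma_i\le(2\lceil L_i^\nu\rceil+1)(2\Gamma_{i-1}+CL_it_i)$. The first claim follows by induction.

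Fix $u,v$, and fill both lists in test 2 entirely with independent endpoints. The entry $\bar Q_i(v,u)$ is at most the probability that the first entries form the unique equal pair. By symmetry among the pairs, this is at most $L_i^{-2}$.

The absolute sum of row $u$ of the symmetric matrix $D_iR_iD_i$ is at most $\sigma_i(u)(1-\sigma_i(u))^{\lceil L_i^\nu\rceil}\le L_i^{-\nu}$. □

We first treat the case in which some level has many crowded paths. Let $H^+$ be $H$ with all signs positive. Fix a large absolute constant $C_2$ so that $b_*=\lceil\log^{C_2}N\rceil$ exceeds both $L_J^5$ and the time for $\log^2N$ applications of Lemma 4.

**Lemma 6.** *Suppose we are given $i\in[1,J]$ with $\bar\sigma_i\ge L_i^{-4\nu}$. In time $O(b_*)$ one can list $O(\log N)$ plans for $H^+$, each with $b_*$ tokens, such that with high probability one of them is 1-good.*

*Proof.* Let $j\in\{i-1,i-2\}$ be even. Then $t_i=2t_j$ and $L_i\le L_j^2$. Put $p=1+\nu$.

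*Step 1: concentration.* Let $A'$ keep the entries of $\bar Q_j$ at which $P^{t_j}\ge L_i^{-3/2}$. Let $A$ keep the entries of $\bar Q_j^2$ at which $P^{2t_j}\ge L_i^{-3}$. Denote their average row sums by $\eta'$ and $\eta$. Since $A'$ is symmetric and $(A')^2\le A$ entrywise, $\eta\ge(\eta')^2$.

Both halves of a crowded path pass level $j$. The probability of failing test 2 is at most
$$\lceil L_i\rceil\big(P^{t_j}(u,x)+P^{t_j}(x,v)\big)+\lceil L_i\rceil^2P^{2t_j}(u,v).$$
Hence $\bar\sigma_i\le2\eta'+\eta+8L_i^{-1/2}$, and so $\eta\ge\bar\sigma_i^2/16\ge L_i^{-9\nu}$.

The matrix $A^4\le\bar Q_j^8$ has average row sum at least $\eta^4$, and at most $L_i^{12}$ nonzero entries in each row. By the inequalities of Hölder and Jensen,
$$\frac1N\sum_u\|\bar Q_j^8\mathbf 1_u\|_p^p\ge\eta^{4p}L_i^{-12\nu}\ge L_j^{-100\nu}.$$

Let $z$ consist of $b_*$ positive unit tokens at independent uniform vertices. If two coincide, we list no plans. Balls of radius $16t_j=O(\log\log N)$ have $N^{o(1)}$ vertices, so with high probability the tokens are more than $16t_j$ apart. By Chebyshev's inequality, we also have with high probability
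$$\|\bar Q_j^8z\|_p^p\ge b_*L_j^{-101\nu}. \tag{8}$$

*Step 2: filters for each stopping time.* Let $\tau\in[0,8t_j]$ be a multiple of $t_0$. Put $\tau_0=\tau$. For $s<j$, let $\tau_{s+1}$ be the largest multiple of $t_{s+1}$ not exceeding $(\tau_s-t_s)_+$. Put $\tau_{j+1}=0$. Tile $[\tau_{s+1},\tau_s]$ with $d_s$ blocks of level $s$, and define
$$Y(\tau)=\bar Q_0^{d_0}\bar Q_1^{d_1}\cdots\bar Q_j^{d_j},\qquad \Psi(\tau)=\|Y(\tau)z\|_p^p\le b_* .$$
We have $d_s\le2$ for $s<j$, and $\tau-\tau_s\le t_1+\dots+t_s\le4t_s$ for $s\le j$. If $\tau\ge5t_j$, every $d_s$ is positive.

Every block of level $s$ starts at a multiple of $t_s$. By (7), replacing such blocks with aligned blocks of lower levels can only increase the product entrywise. Thus $Y(8t_j)\ge\bar Q_j^8$. Moreover, each $\tau_s$ is nondecreasing in $\tau$, so decreasing $\tau$ can only lower the level of the block covering a given moment. Consequently
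$$\bar Q_s^{d_s}\cdots\bar Q_j^{d_j}\le Y(\tau_s). \tag{9}$$

*Step 3: the stopping time.* Let $\tau$ maximize $\Psi(\tau)L_j^{34\nu\tau/t_j}$. By (8), the value at $8t_j$ is at least $b_*L_j^{171\nu}$. Values before $5t_j$ are at most $b_*L_j^{170\nu}$. So $\tau\ge5t_j$ and $\Psi(\tau)\ge b_*L_j^{-101\nu}$.

If $j\ge2$, take $I=j$ and $K_s=\bar Q_s^{d_s}$. By (9) and maximality,
$$\|f_s\|_p^p\le\Psi(\tau_s)\le L_j^{136\nu t_s/t_j}\Psi(\tau)\le L_s^{193\nu}\|f_0\|_p^p .$$
Here we used $L_j^{t_s/t_j}\le L_s^{\sqrt2}$. Each vertex receives mass from at most one token, so $\|f_0\|_\infty\le L_j^{-2}$. Since $193\nu<\kappa/2$, Lemma 3 gives a 1-good plan with token weight $\gamma>L_j^2$.

If $j=0$, take $I=1$, let $K_1$ be the identity, and let $K_0=P^\tau$. Lemma 3 again applies and gives an admissible weight $\gamma\ge1$.

We list the plans for all $\tau\in[5t_j,8t_j]$ and all admissible powers of two $\gamma$. They share the same token positions. □

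For the other case we need a crude nearly linear-time algorithm. It will be run on an instance much smaller than $H$.

**Lemma 7.** *Let $A$ be a symmetric $d\times d$ matrix with $a$ nonzero entries and absolute row sums at most $1$. Suppose $x^TAx\ge\eta d$ for some $x\in\{\pm1\}^d$, where $\eta\ge d^{-1/2}$ is given. In time $O((a+d)\log^3d)$ one can find, with high probability, sign vectors $s,s'$ with $s^TAs'\ge c\eta^3d/\log^2d$.*

*Proof.* Put $q=\lceil\log d\rceil$, $R=\lceil C\log^2d\rceil$ and $b=\lfloor\eta d/(4R)\rfloor$. Begin with all indices in a set $U$. Write $A_U$ for $A$ with the rows and columns outside $U$ set to zero.

In each of $R$ rounds, draw a standard Gaussian vector $\omega$ and compute $u'=A_U^{q-1}\omega$ and $u=A_Uu'$. Delete from $U$ the $b$ indices with largest $|u_i|$. Let $y$ be the restriction of $u$ to the remaining set $U'$.

Throughout, $x^TA_Ux\ge\eta d/2$. Thus $\tau=\operatorname{tr}A_U^{2q}$ lies between $(\eta/2)^{2q}$ and $d$. Jensen's inequality, applied to an eigenbasis of $A_{U'}$, gives
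$$\operatorname{tr}A_{U'}^{2q}\le\sum_{i\in U'}(A_U^{2q})_{ii}\le\tau .$$
So $\tau$ never increases, and it halves at most $O(\log^2d)$ times.

In each round, Markov's inequality shows that the following hold together with probability at least $0.4$:

- $\|u\|_2^2\le10\tau$;
- $\|u'\|_2^2\le10d^{1/q}\tau^{1-1/q}\le C\tau/\eta^2$;
- the indices with $u_i^2<(A_U^{2q})_{ii}/100$ contribute at most $\tau/4$ to the trace.

The last item uses $\Pr(|N(0,1)|<0.1)<0.08$. With high probability, some round has these properties and does not halve $\tau$. In that round,
$$\tau/400\le\|y\|_2^2=\langle A_Uy,u'\rangle\le\|Ay\|_2\|u'\|_2,\qquad \|y\|_\infty^2\le10\tau/b .$$
Hence $\tilde y=y/\|y\|_\infty$ satisfies $\|A\tilde y\|_1\ge\|A\tilde y\|_2^2\ge c\eta^2b$. Choose the round with largest $\|A\tilde y\|_1$, and return $s'=\operatorname{sign}(A\tilde y)$ and $s=\operatorname{sign}(As')$. □

**Lemma 8.** *Suppose $\varphi(H)\le\varepsilon N$ and $\bar\sigma_i\le L_i^{-3\nu}$ for $1\le i\le J$. In expected time $O(NL_J^{-1/2})$ one can list $O(\log N)$ plans for $H$, each of depth $J$ and mass between $N/2$ and $N\log^CN$, such that with high probability one of them is 1-good.*

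*Proof.* *Step 1: an optimal assignment survives the filters.* Let $x$ be optimal and put $q_i=x^TQ_ix/N$. By (1) and Jensen's inequality, $q_0\ge(1-\varepsilon)^{t_0}\ge1/16$. By (7),
$$q_i\ge q_{i-1}^{r_i}-(2\lceil L_i^\nu\rceil+1)\bar\sigma_i\ge q_{i-1}^{r_i}-L_i^{-\nu}.$$
For large $L_0$ we have $L_i^{-\nu}\le64^{-t_i/t_0}$. Induction then gives $q_i\ge4\cdot64^{-t_i/t_0}$ for even $i$, and twice this bound for odd $i$. In particular, $q_J\ge L_J^{-\beta}$.

*Step 2: sampling vertices.* Write $L=L_J$, $K=Q_J^2$, $w=\lceil L^{9/5}\rceil$ and $b=\lceil L\rceil$. Split the vertex array into groups of $w$ consecutive positions, padding the last with empty positions. Choose one uniform position in each group to form a set $U$. Form $U'$ independently in the same way. For a sign vector $s$ on $U$ or $U'$, put $z_s=w\sum_us_u\mathbf 1_u$.

The entries of $\bar Q_J$ are at most $L^{-2}$. By Chernoff's bound, with high probability,
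$$\|\bar Q_J(w\mathbf 1_U)\|_\infty\le2,\qquad \|\bar Q_J(w\mathbf 1_{U'})\|_\infty\le2 . \tag{10}$$
The vector $Kz_{x|U}$ has mean $Kx$ and total variance at most $wN/L^2\le2NL^{-1/5}$, and likewise for $U'$. Also $\|Kx\|_2\ge q_J^2\sqrt N$. So with high probability
$$\langle Kz_{x|U'},Kz_{x|U}\rangle\ge L^{-4\beta}N/2 . \tag{11}$$

*Step 3: a small matrix.* Run $b$ walks of length $2t_J$ from every $u\in U$. Let column $u$ of a matrix $X$ be $w/b$ times the signed sum of the endpoint indicators of the walks accepted by $K$. Then $\mathbb E[Xs]=Kz_s$. Define $X'$ independently from $U'$, and put $A=X'^TX$.

To compute $A$, we need to test only those walks that share an endpoint with a walk of the other family. Over all random choices, the expected number of such pairs is
$$\sum_{u,u'}w^{-2}b^2P^{4t_J}(u,u')=Nb^2/w^2=O(NL^{-8/5}).$$
Thus the walks and tests take expected time $O(NL^{-1/2})$.

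Condition on $U,U'$ satisfying (10) and (11). By (10), with high probability no vertex is the endpoint of more than $\log N$ accepted walks of either family. Fix $X'$ with this property and fix sign vectors $s,s'$. Then $s'^TAs$ is a sum of independent terms bounded by
$$\theta=(w/b)^2\log N\le2wL^{-1/5}\log N .$$
Their expected absolute values sum to at most $2\|X's'\|_1\le4N$. By Bernstein's inequality, the sum is within $L^{-1/20}N$ of $\langle X's',Kz_s\rangle$, except with probability
$$2\exp\big(-c(N/w)L^{1/10}/\log N\big).$$
Since $\|Kz_s\|_\infty\le2$, the same bound compares $\langle X's',Kz_s\rangle$ with its mean over $X'$. There are at most $2^{4N/w}$ pairs $s,s'$. So with high probability
$$\big|s'^TAs-\langle Kz_{s'},Kz_s\rangle\big|\le2L^{-1/20}N\quad\text{for all }s,s'. \tag{12}$$

Given $X'$, each absolute row sum of $A$ is bounded by a sum of independent terms in $[0,\theta]$ whose mean is at most $2w$. The same holds for columns, given $X$. With high probability all these sums are at most $4w$.

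Apply Lemma 7 to the symmetric matrix with off-diagonal blocks $A/(4w)$ and $A^T/(4w)$. By (11) and (12), we may take $\eta=L^{-4\beta}/32$. The expected time is $O(NL^{-8/5}\log^3N)$. One of the two blocks supplies sign vectors with $s'^TAs\ge L^{-13\beta}N$. Put $z=z_s$, so that $N/2\le\mu(z)\le2N$. By (10), (12) and Cauchy–Schwarz,
$$\|Q_Jz\|_\infty\le2,\qquad \|Q_J^2z\|_2\ge2L^{-14\beta}\sqrt N . \tag{13}$$

*Step 4: descending the levels.* Take $K_J=D_JQ_J$, $K_i=D_iQ_i^{r_{i+1}}$ for $1\le i<J$, and $K_0=Q_0^2$. Equivalently,
$$y_J=Q_Jz,\qquad f_i=D_iy_i,\qquad y_{i-1}=Q_{i-1}^{r_i}f_i,\qquad f_0=y_0 .$$
Put $\rho_i=\|Q_iy_i\|_2/\|y_i\|_2$. By (13), $\rho_J\ge L_J^{-14\beta}$. Whenever $\rho_i\ge2L_i^{-\nu}$, equation (7), Lemma 5 and (2) give
$$\|y_{i-1}\|_2\ge(\rho_i-L_i^{-\nu})\|y_i\|_2\ge\tfrac12\rho_i\|y_i\|_2,\qquad \rho_{i-1}\ge(\rho_i/2)^{1/r_i}.$$
Two steps from an even $i$ give $4\rho_{i-2}\ge(4\rho_i)^{1/2}$. By downward induction, $4\rho_i\ge L_i^{-14\beta}$ for even $i$, and $\rho_i\ge2L_i^{-20\beta}\ge2L_i^{-\nu}$ for all $i$. Consequently
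$$\|f_i\|_2\le\|y_i\|_2\le\|f_0\|_2\prod_{j=1}^iL_j^{20\beta}\le L_i^{69\beta}\|f_0\|_2 .$$
By (13), we also have $\mu(z)\le L_J^{166\beta}\|f_0\|_2^2$ and $\|f_0\|_\infty\le2$. Lemma 3 applies with $p=2$. We list the plans for all powers of two $\gamma\in[1,L_J^{1000}]$. □

## 5 The linear-time algorithm

Algorithm 2 combines the two constructions. It returns either an assigned set or a *piece*, which is a small set whose assignment is postponed.

---

**Algorithm 2: One attempt to remove a set**

**Input:** A signed graph $H$ and a parameter $\varepsilon$. **Output:** A possibly empty set $S$.

1. Estimate every $\bar\sigma_i$, $1\le i\le J$, within $1/L_J$ by sampling, with total error probability at most $N^{-3}$.
2. If some estimate is at least $L_i^{-3\nu}/2$, list the plans of Lemma 6 for that $i$. Otherwise list the plans of Lemma 8.
3. Test the plans by Lemma 4, and run Algorithm 1 on the first one accepted. If none is accepted, return $\emptyset$.
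4. Return $S$ as a piece if Lemma 6 was used, and as an assigned set otherwise.

---

**Lemma 9.** *Let $N\ge N_0(\varepsilon)$. A piece returned by Algorithm 2 has at most $\log^CN$ vertices and at most $C_1\sqrt\varepsilon|S|$ outgoing edges. An assigned set has defect at most $C_1\sqrt\varepsilon|S|$. If $\varphi(H)\le\varepsilon N$, the expected running time is $O(\mathbb E|S|)$.*

*Proof.* The bounds on $S$ follow from step 5 of Algorithm 1 and from Lemma 2.

The estimates and tests are all correct except with probability at most $N^{-2}$. The time bounds of Lemmas 6 and 8 do not use their hypotheses, and Algorithm 1 always takes time $O(N\log^CN)$. So the exceptional event adds only $O(1)$ to the expected time.

Condition on correct estimates in step 1. The hypothesis of the chosen lemma then holds. Put $Z=b_*$ in the first case and $Z=NL_J^{-1/2}$ in the second. Everything before Algorithm 1 takes expected time $O(Z)$, and $L_J^2\le Z$.

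By (5), every listed 2-good plan has size $k\ge\mu(z)/(2L_I^\kappa)=\Omega(Z)$. With high probability the selected plan is 2-good. Let $k'$ be its size in that event, and zero otherwise. Then $\mathbb Ek'=\Omega(Z)$. By Lemma 2, the expected time is $O(\mathbb Ek')$ and $\mathbb E|S|\ge c\,\mathbb Ek'$. □

For a partition into assigned sets and pieces, call an edge *lost* if it joins different parts or is violated inside an assigned set.

**Lemma 10.** *Fix any $\varepsilon>0$. In worst-case time $O(N)$, a randomized algorithm partitions $H$ into assigned sets and pieces, with each piece having at most $\log^CN+O(1)$ vertices. If $\varphi(H)\le\varepsilon N$, the expected number of lost edges is at most $C\sqrt\varepsilon N$.*

*Proof.* Let $N'$ be the number of remaining vertices. While $N'\ge\max(4\varepsilon N,N_0)$, run Algorithm 2 on the remaining induced subgraph and remove its output. Use the least parameter $\varepsilon'\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\varepsilon'N'\ge\varepsilon N$. Then $\varepsilon'\le2\varepsilon N/N'\le1/2$. Only finitely many parameters occur, and we choose $N_0$ to serve all of them. The remaining vertices are kept in a contiguous array, so removing $S$ takes time $O(|S|)$.

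At the end, make the remainder a piece if $N'<N_0$, and otherwise assign it arbitrarily. The number of lost edges is at most
$$4\Delta\varepsilon N+\sum_SC_1\sqrt{2\varepsilon N/N'}\,|S|\le4\Delta\varepsilon N+C_1\sqrt{2\varepsilon N}\int_0^N\frac{dx}{\sqrt x}.$$
It is also at most $\Delta N$, so it is at most $C\sqrt\varepsilon N$.

If $\varphi(H)\le\varepsilon N$, Lemma 9 applies to every attempt, conditionally on the past. The removed sets are disjoint, so the expected total time is $O(N)$. Abort after $1+1/\varepsilon$ times this bound, and in that event assign all vertices arbitrarily. By Markov's inequality, this adds at most $\Delta\varepsilon N$ to the expected loss. □

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every fixed $\varepsilon>0$, there is a randomized algorithm that runs in $O(n+m)$ time on graphs with non-negative edge weights and, whenever $W^*\ge(1-\varepsilon)W$, returns a cut of expected weight at least $(1-C\sqrt\varepsilon)W$.*

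*Proof.* We may assume $\varepsilon\le1/2$ and $W>0$.

*Reduction to a signed graph.* Replace each edge $e$ by $\lfloor w_em/(\varepsilon W)\rfloor$ parallel edges of sign $-1$. Their total number lies between $m/(2\varepsilon)$ and $m/\varepsilon$.

Next apply the expander replacement of [18]. A vertex of degree $d$ becomes $d$ copies, each incident with one of its edges. Join the copies by positive edges forming a bounded-degree graph in which every set $U$ of at most $d/2$ copies has at least $|U|$ outgoing edges. Such a graph is constructible in $O(d)$ time: take the Margulis expander on $\lceil\sqrt d\rceil^2$ vertices [11], merge disjoint pairs until $d$ vertices remain, delete loops, and repeat every edge a constant number of times.

The resulting graph $H$ has $m/\varepsilon\le N\le2m/\varepsilon$ and $\varphi(H)\le m\le\varepsilon N$. Giving all copies of a vertex their majority value does not increase the number of violated edges. So an assignment violating $u$ edges of $H$ yields a cut of $G$ that misses weight at most $(u+m)\varepsilon W/m$. It therefore suffices to achieve $\mathbb Eu\le C\sqrt\varepsilon N$ in time $O(N)$.

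*Two rounds of partitioning.* Apply Lemma 10 to $H$. Then apply it to each piece $\Pi$, once for each parameter $\varepsilon,2\varepsilon,4\varepsilon,\dots$ not exceeding $\Delta$, and keep the partition with the fewest lost edges. The total time is $O(N)$. One of these parameters lies between $\varphi(\Pi)/|\Pi|$ and $2(\varepsilon+\varphi(\Pi)/|\Pi|)$. Since $\sum_\Pi\varphi(\Pi)\le\varepsilon N$, Cauchy–Schwarz bounds the expected additional loss by
$$C\sum_\Pi\sqrt{|\Pi|\,(\varepsilon|\Pi|+\varphi(\Pi))}\le C\sqrt{2\varepsilon}\,N .$$

*The final pieces.* Each remaining piece has at most $s=O((\log\log N)^C)$ vertices. Number its vertices consecutively and write down its signed adjacency lists. There are only $s^{O(s)}=N^{o(1)}$ possible descriptions. Following the idea of [5], we group identical descriptions, here with a trie, and solve each distinct instance once by exhaustive search. Grouping the pieces and copying the solutions takes time $O(N)$. These optimal assignments violate at most $\varphi(H)\le\varepsilon N$ edges in total. Adding the lost edges gives $\mathbb Eu\le C\sqrt\varepsilon N$. □

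**Corollary 1.** *For some absolute $c>0$, MAX-CUT with non-negative weights has a randomized $O(n+m)$-time algorithm with expected approximation ratio at least $1/2+c$.*

*Proof.* Fix $\varepsilon_0\le1/4$ with $C\sqrt{\varepsilon_0}\le1/4$. Run the algorithm of Theorem 1 with this parameter, run the Sahni–Gonzalez algorithm, and return the heavier cut. If $W^*\ge(1-\varepsilon_0)W$, the first cut has expected weight at least $3W^*/4$. Otherwise the second has weight at least $W/2\ge(1+\varepsilon_0)W^*/2$. □

## 6 Conclusion

We have shown that the ratio $1/2$ is not a barrier for randomized linear-time MAX-CUT algorithms. For each fixed $\varepsilon$, linear time suffices for the guarantee that semidefinite programming gives on nearly bipartite graphs, up to the constant multiplying $\sqrt\varepsilon$.

The constants were chosen to simplify the proof and rule out practical use, so we report no experiments. A simple and practical construction with a ratio above $1/2$, as sought in [12], remains to be found. We also do not know whether linear time is possible without randomization, or whether it allows a ratio approaching that of Goemans and Williamson.

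## References and Notes

1. S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *Proc. STOC*, 2007.
2. S. Banerjee and P. Lofgren. Fast bidirectional probability estimation in Markov models. arXiv:1507.05998, 2015.
3. F. Barahona, M. Grötschel, M. Jünger, and G. Reinelt. An application of combinatorial optimization to statistical physics and circuit layout design. *Operations Research*, 36:493–513, 1988.
4. B. Bollobás and A. D. Scott. Better bounds for Max Cut. In *Contemporary Combinatorics*, Bolyai Society Mathematical Studies 10, 2002.
5. A. L. Buchsbaum, H. Kaplan, A. Rogers, and J. R. Westbrook. Linear-time pointer-machine algorithms for least common ancestors, MST verification, and dominators. *Proc. STOC*, 1998.
6. J. D. Cho, S. Raje, and M. Sarrafzadeh. Fast approximation algorithms on max-cut, k-coloring, and k-color ordering for VLSI applications. *IEEE Transactions on Computers*, 47(11), 1998.
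7. K. P. Costello, A. Shapira, and P. Tetali. On randomizing two derandomized greedy algorithms. *Journal of Combinatorics*, 1:265–283, 2010.
8. V. Feldman, W. Perkins, and S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. arXiv:1407.2774, 2014.
9. M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.
10. O. Goldreich and D. Ron. A sublinear bipartiteness tester for bounded degree graphs. *Combinatorica*, 19:335–373, 1999.
11. S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43:439–561, 2006.
12. S. Kahruman, E. Kolotoglu, S. Butenko, and I. V. Hicks. On greedy construction heuristics for the MAX-CUT problem. *International Journal of Computational Science and Engineering*, 3:211–218, 2007.
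13. Y. Kajitani, J. D. Cho, and M. Sarrafzadeh. New approximation results on graph matching and related problems. *Proc. WG*, LNCS 903, 343–358, 1994.
14. S. Kale and C. Seshadhri. Combinatorial approximation algorithms for MaxCut using random walks. *Proc. ICS*, 2011. arXiv:1008.3938.
15. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357, 2007.
16. L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *Proc. FOCS*, 1990.
17. E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171:295–341, 2010.
18. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.
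19. S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23:555–565, 1976.
20. J. A. Soto. Improved analysis of a Max-Cut algorithm based on spectral partitioning. *SIAM Journal on Discrete Mathematics*, 29:259–268, 2015.
21. D. A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly-linear time graph partitioning. arXiv:0809.3232, 2008.
22. L. Trevisan. Max Cut and the smallest eigenvalue. *Proc. STOC*, 2009. arXiv:0806.1978.
23. J. Wang, C. Wu, and F. Zuo. More on greedy construction heuristics for the MAX-CUT problem. arXiv:2312.10895, 2023.
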